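# Full Hankel Matrices Can Be Exponentially Worse than Small Ones for Spectral Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms infer a weighted automaton from a truncated singular value decomposition of an empirical Hankel matrix. This matrix concentrates around its mean at a rate that does not depend on its dimensions, and it has been argued that only computing costs justify restricting it. We show that this conclusion fails. We construct rational stochastic languages of rank $O(n)$ over nine letters that the spectral algorithm learns in $\ell_1$ distance from $O(n^4\log n)$ strings, when the matrix is indexed by the strings up to a logarithmic length. With the full matrix, the same algorithm needs $2^{\Omega(n)}$ strings, whatever rank it uses. For the prefix and factor variants, one letter and two states already give an unbounded gap: two rows learn from a constant number of strings, while the full matrix needs a power of the mean length.

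## 1. Introduction

Weighted automata form a broad class of models for distributions over strings, which includes hidden Markov models. The spectral algorithms of Hsu et al. (2009) and Bailly et al. (2009) learn them by linear algebra. One chooses a set $U$ of prefixes and a set $V$ of suffixes, records the frequency of each string $uv$ in a Hankel matrix $H_S^{U,V}$, and reads an automaton off the leading singular vectors. The user has to decide how large $U$ and $V$ should be.

Denis, Gybels and Habrard (2014; 2016) proved bounds on $\|H_S^{U,V}-H_p^{U,V}\|_2$ that are independent of $U$ and $V$, both for string frequencies and for smoothed prefix and factor statistics. Since the singular values of $H_p^{U,V}$ grow with $U$ and $V$, they concluded that computing resources are the only a priori reason to restrict the matrix. Kulesza, Jiang and Singh (2015a) also recommend the largest possible sets, on the basis of a bound on a weighted loss in terms of the discarded singular values. Balle et al. (2019) give related bounds. Quattoni et al. (2017) summarize the theory as suggesting that, under certain assumptions, there is "no statistical harm" in using all prefixes and suffixes.

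The closest negative results address other questions. Kulesza, Rao and Singh (2014) show that discarding a tiny singular value can cause a large error when the rank is underestimated. Kulesza, Jiang and Singh (2015b) show that the choice among small, insufficient sets matters. We know of no earlier proof that the full matrix requires more data than one of its blocks.

Our first contribution is an exponential separation for the standard Hankel matrix (Theorem 1). The target has rank $O(n)$, and its strings have length $O(n)$. With $U=V=\Sigma^{\le\ell}$ for some $\ell=O(\log n)$, the block has full rank and the $\ell_1$ error on $N$ strings is $O(n^2\sqrt{\log N/N})$. With the full matrix, the error is at least $1-O(\log(nN)/n)$ for all ranks simultaneously. Until $N$ is exponential, this is essentially no better than returning the zero series.

Our second contribution concerns the prefix and factor matrices, smoothed or not (Theorem 2). The target is a geometric law of scale $L$ with an extra atom at the empty string. Two rows give error $O(N^{-1/2})$, uniformly in $L$. With the full matrix, the error stays at least $1/2-o(1)$ below the following sample sizes.

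| | at the true rank | at every rank |
|---|---|---|
| prefix matrix | $L^2$ | $L^{1/3-o(1)}$ |
| factor matrix | $L^4$ | $L^{3/5-o(1)}$ |

Section 2 fixes the notation and the algorithm. Section 3 proves the separations, Section 4 relates them to the concentration bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Series and Hankel Matrices

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\delta_v$ for a coordinate vector. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants.

A *series* is a map $r:\Sigma^*\to\mathbb R$, also written as a formal sum $\sum_w r(w)w$. The empty string is $\epsilon$. For a string $u$, the shift $T_u$ is defined by $(T_ur)(v)=r(uv)$. The Hankel matrix $H_r^{U,V}$ has entries $r(uv)$ for $u\in U$ and $v\in V$, and $H_r$ is the full matrix, with $U=V=\Sigma^*$. The *rank* of $r$ is the rank of $H_r$. A *rational stochastic language* is a probability distribution of finite rank.

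A sample $S$ consists of $N$ independent draws from the target, and $p_S$ is its empirical distribution. The rows and columns of $H_S=H_{p_S}$ have sums at most $1$, so $\|H_S\|\le1$. For $0\le\eta\le1$, the prefix and factor statistics of Denis et al. are

$$u\mapsto\sum_y\eta^{|y|}p_S(uy),\qquad u\mapsto\sum_{x,y}\eta^{|xy|}p_S(xuy).$$

### 2.2. The Spectral Algorithm

Let $f$ be $p_S$ or one of these two statistics, and let $\epsilon\in U\cap V$. Put $H=H_f^{U,V}$ and $H_x[u,v]=f(uxv)$ for $x\in\Sigma$. Take a singular value decomposition $H=\sum_i\sigma_iR'_iR_i^T$ with $\sigma_1\ge\sigma_2\ge\dots>0$. Choose a rank $k\le\operatorname{rank}H$ and let $R=(R_1,\dots,R_k)$. The algorithm returns

$$\tilde f(x_1\cdots x_t)=\delta_\epsilon^THR\;M_{x_1}\cdots M_{x_t}\,(HR)^+H\delta_\epsilon,\qquad M_x=(HR)^+H_xR. \tag{1}$$

If $f=p_S$, the estimate $\tilde p$ of the target is $\tilde f$. In the prefix case, $\tilde p$ is obtained by multiplying the final vector by $I-\eta\sum_xM_x$. In the factor case, the initial vector is multiplied as well.

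**Ties.** If $\sigma_k>\sigma_{k+1}$, the output does not depend on the decomposition. Otherwise a convention is needed. The connected components of the bipartite graph of nonzero entries split $H$ into a direct sum. We require the decomposition to be computed component by component, and we allow any such decomposition. Only Section 3.1 uses this convention.

**Proposition 1** (Hsu et al., 2009; Balle et al., 2014, Lemma 4.1). *If a series $r$ and its block $H_r^{U,V}$ both have rank $k$, then (1) applied to $r$ returns $r$.*

We follow the computation in (1) through vectors indexed by suffixes. Let $\Pi=RR^T$, and extend vectors and matrices by zero outside $V$. Define

$$z_\epsilon=\Pi f,\qquad \lambda_w=\sum_{i\le k}\sigma_i^{-1}\langle R_i,z_w\rangle R_i',\qquad z_{wx}=\Pi H_x^T\lambda_w. \tag{2}$$

**Lemma 1.** *We have $\tilde f(w)=z_w(\epsilon)$. If every row of $H_f$ indexed by the support of $\lambda_w$ is supported in $V$, then*

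$$z_{wx}=\Pi T_xz_w\quad\text{for all }x\in\Sigma. \tag{3}$$

*Proof.* By induction, $z_w^TR=\delta_\epsilon^THRM_{x_1}\cdots M_{x_t}$ for $w=x_1\cdots x_t$. Moreover $(HR)^+H=R^T$, which gives the first claim. Next, $H^T\lambda_w=z_w$. Under the hypothesis this gives $H_f^T\lambda_w=z_w$, so $H_x^T\lambda_w$ agrees with $T_xz_w$ on $V$. ∎

When $V=\Sigma^*$, identity (3) always holds. The algorithm then compresses the shifts to the right singular space, which is the form used by Denis et al.

## 3. Separations between Full and Restricted Hankel Matrices

### 3.1. Separation for the Standard Hankel Matrix

Most of the mass of our target lies on long strings of random bits. Almost all the rest lies on $O(n)$ short strings. From these short strings, the small block recovers the transitions that generate the long ones. The block is nearly singular, but the noise in its nearly singular part cancels exactly. This rests on its rank being determined by its pattern of zeros, a situation studied by Quattoni et al. (2017). In the full matrix, the same short strings act only through orthogonal projections, which lose a constant fraction of the mass at each bit.

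**The short strings.** Let $\Sigma$ be the disjoint union of $X=\{0,1\}$, two sets $\Lambda$ and $\Gamma$ of three letters each, and a letter $\#$. Fix $n\ge2$ and let $\ell$ be least with $3^\ell\ge18n$. Below, $t$ ranges over $1,\dots,n$ and $x$ over $X$. Choose pairwise distinct strings

- $c_0,\ c_t,\ c'_t,\ c''_t,\ b_{t,x},\ b'_{t,x}$, and $\mathrm{in}(v)$ for $v\in\Gamma^{<\ell}$, all in $\Lambda^\ell$;
- $e_0,\ e_t$, and $\mathrm{out}(u)$ for $u\in\Lambda^{<\ell}$, all in $\Gamma^\ell$;
- $e'_t,\ e''_t$ in $\#\Gamma^{\ell-2}$.

There is enough room, since $|\Lambda^{<\ell}|=|\Gamma^{<\ell}|=(3^\ell-1)/2$. Let $F$ be the set of strings $uv$ given by the following table.

| $u$ | $v$ |
|---|---|
| $c_0$ | $e_0,\ xe_1$ |
| $c_t$ | $e_t$, and if $t<n$ also $xe_{t+1},\ xe'_{t+1}$ |
| $c'_t$ | $e_t,\ e'_t$ |
| $c''_t$ | $e'_t,\ e''_t$ |
| $b_{t,x}$ or $b'_{t,x}$ | $xe'_t,\ xe''_t$ (with the same $x$) |
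| $u\in\Lambda^{<\ell}$ | $\mathrm{out}(u)$ |
| $\mathrm{in}(v)$ | $v\in\Gamma^{<\ell}$ |

Thus $F\subseteq\Sigma^{\le2\ell+1}$, and $|F|$ is of order $n$.

**An interpolating series.** Let $\theta$ be a series that is positive on $F$ and zero elsewhere. Put

$$\mu_{t,x}=\frac{\theta(c_{t-1}xe_t)}{\theta(c_{t-1}e_{t-1})},\qquad \alpha_t=\frac{\theta(c'_te_t)}{\theta(c'_te'_t)},\qquad \beta_t=\alpha_t\frac{\theta(c''_te'_t)}{\theta(c''_te''_t)}.$$

Define series $h_n=0$ and $h_{t-1}=\sum_x\mu_{t,x}\,x(e_t+h_t)$, and set

$$r_\theta=\theta+\sum_{t,x}\sum_{u\in\Lambda^\ell}\big[\theta(uxe_t)-\alpha_t\theta(uxe'_t)+\beta_t\theta(uxe''_t)\big]\,uxh_t. \tag{4}$$

Finally, let $d=3^\ell+7n$ and

$$\Delta_{t,x}=\theta(b_{t,x}xe'_t)\,\theta(b'_{t,x}xe''_t)-\theta(b_{t,x}xe''_t)\,\theta(b'_{t,x}xe'_t).$$

Formula (4) involves no division by $\Delta_{t,x}$. This is the cancellation mentioned above.

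**Lemma 2.** *The series $r_\theta$ agrees with $\theta$ on $\Sigma^{\le2\ell+1}$ and has rank at most $d$. If every $\Delta_{t,x}$ is nonzero, its Hankel block on $\Sigma^{\le\ell}\times\Sigma^{\le\ell}$ has rank $d$.*

*Proof.* Every string occurring in $uxh_t$ has length at least $2\ell+2$. This gives the first claim.

Write $r=r_\theta$, and put $m_0=e_0+h_0$ and

$$m_t=e_t+h_t,\qquad m'_t=e'_t-\alpha_th_t,\qquad m''_t=e''_t+\beta_th_t.$$

Let $W$ be spanned by the series $T_ur$ for $u\in\Lambda^{<\ell}$, the strings of $\Gamma^{<\ell}$, and the series $m_0,m_t,m'_t,m''_t,xm'_t,xm''_t$. These are $d$ generators. The definitions give

$$\begin{aligned}
T_{c_t}r&=\theta(c_te_t)\,m_t+\textstyle\sum_x\theta(c_txe'_{t+1})\,xm'_{t+1},\\
T_{c'_t}r&=\theta(c'_te_t)\,m_t+\theta(c'_te'_t)\,m'_t,\\
T_{c''_t}r&=\theta(c''_te'_t)\,m'_t+\theta(c''_te''_t)\,m''_t,\\
T_{b}r&=\theta(bxe'_t)\,xm'_t+\theta(bxe''_t)\,xm''_t\qquad(b\in\{b_{t,x},b'_{t,x}\}).
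\end{aligned}$$

The first line holds for $0\le t\le n$, with no sum when $t=n$. Also $T_{\mathrm{in}(v)}r$ is a multiple of $v$. Hence $T_ur\in W$ for all $u\in\Lambda^\ell$.

Shifting a generator by a letter of $\Gamma\cup\{\#\}$ gives a multiple of a string of $\Gamma^{<\ell}$. Shifting it by a bit gives a multiple of some $m_t$, $m'_t$ or $m''_t$. So $W$ contains $r$ and is stable under all shifts, and the rank is at most $d$.

Consider the $d\times d$ submatrix whose rows are the strings $u$ of the table and whose columns are its strings $v$ other than the $xe_t$. All these strings have length at most $\ell$. The last two lines of the table give isolated positive entries. The rows $b_{t,x},b'_{t,x}$ are supported on the columns $xe'_t,xe''_t$, with determinant $\Delta_{t,x}$. After removing these rows and columns, we are left with the entry $(c_0,e_0)$ and, for each $t$, a triangular $3\times3$ matrix with positive diagonal. The submatrix is therefore invertible. ∎

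**The target.** Define $\theta^*$ by

$$\theta^*(c_0e_0)=\frac1{n+2},\quad\theta^*(c_0xe_1)=\frac1{2(n+2)},\quad\theta^*(c_te_t)=2\omega,\quad\theta^*(b'_{t,x}xe''_t)=(1+4^{-n})\omega,$$

and $\theta^*=\omega$ on the rest of $F$. Let $p=r_{\theta^*}$. Here $\mu_{t,x}=1/2$, $\alpha_t=\beta_t=1$ and $\Delta_{t,x}=4^{-n}\omega^2$. The bracket in (4) equals $1/(2(n+2))$ for $(u,t)=(c_0,1)$, equals $4^{-n}\omega$ for $u=b'_{t,x}$, and vanishes otherwise. So $p\ge0$, and its support consists of

- the *main* strings $c_0ye_{|y|}$, for $y\in X^{\le n}$, of weight $2^{-|y|}/(n+2)$;
- the other strings of $F$;
- the *rare* strings, which occur in the series $b'_{t,x}xh_t$ and have total weight at most $4^{-n}\omega n^2$.

The main strings have total weight $1-1/(n+2)$. We choose $\omega$ so that $p$ is a probability distribution. Then $\omega$ is of order $n^{-2}$, and $p\ge\omega$ on $F$.

**Lemma 3.** *Let $N\ge Cn^4\log n$, $U=V=\Sigma^{\le\ell}$ and $k=d$. With probability $1-O(n^2/\sqrt N)$, the matrix $H_S^{U,V}$ has rank $d$ and $\|\tilde p-p\|_1=O(n^2\sqrt{\log N/N})$.*

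*Proof.* Let $\theta$ be the restriction of $p_S$ to $F$, and let $\zeta=\sqrt{6\log N/(N\omega)}$. For $C$ large, $n\zeta\le1/10$. By Chernoff's bound, with probability at least $1-2|F|/N^2$ we have $|\theta/\theta^*-1|\le\zeta$ on $F$.

Fix $t,x$ and write $N^2\Delta_{t,x}=N_1N_4-N_2N_3$, where $N_3,N_4$ count the two strings of $F$ that start with $b'_{t,x}$. Condition on $N_1$, $N_2$ and $N_3+N_4$. On the preceding event, $N_1,N_2>0$ and $N_3+N_4\ge N\omega$. The conditional law of $N_3$ is binomial with parameter $1/(2+4^{-n})$, and at most one value makes $\Delta_{t,x}$ vanish. That value has probability $O((N\omega)^{-1/2})$. So all the $\Delta_{t,x}$ are nonzero, except with further probability $O(n^2/\sqrt N)$.

The algorithm reads $p_S$ only on $\Sigma^{\le2\ell+1}$, where $p_S=\theta=r_\theta$. By Lemma 2 and Proposition 1, it returns exactly $r_\theta$.

It remains to compare (4) for $\theta$ and $\theta^*$. The first terms differ by at most $\zeta$ in $\ell_1$. Each coefficient of $h_t$ is a product of at most $n$ factors $\frac12(1+O(\zeta))$. Hence $h_t$ has $\ell_1$ norm $O(n)$ and changes by $O(n^2\zeta)$. The two terms with $u=c_0$ therefore change by $O(n\zeta)$. Each of the other $O(n)$ brackets changes by $O(\omega\zeta)$, from a value of at most $4^{-n}\omega$. Together they contribute $O(n^2\omega\zeta)=O(\zeta)$. Thus $\|r_\theta-p\|_1=O(n\zeta)$. ∎

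We turn to larger matrices. Assume $N\le2^n$ and put $j=\lceil2\log_2(nN)\rceil$. Call the sample *regular* if it contains no rare string, and no two draws are main strings with at least $j$ bits whose first $j$ bits agree. The sample is regular with probability at least

$$1-CN4^{-n}-N^22^{-j}=1-O(n^{-2}).$$

Fix a regular sample, any $U\ni\epsilon$, any $V\supseteq\Sigma^{\le\ell+1}$ and any rank $k$. Set

$$G=1\ \text{ if }V=\Sigma^*,\qquad G=1/\sigma_k\ge1\ \text{ otherwise}.$$

Let $E_t=\{e_t,e'_t,e''_t\}$, with $E_t=\emptyset$ for $t>n$, and let $E=\bigcup_{t\ge1}E_t$. For $t\ge1$, define *layer* $t$ as

$$V_t=\{yv:\ y\in X^*,\ v\in E_{t+|y|}\}.$$

**Lemma 4.** *Let $y\in X^*$ with $|y|\ge j$.*

1. *The vector $z_{c_0y}$ is supported on $\bigcup_{t\ge j}V_t$, and (3) holds for $w=c_0y$.*
2. *If $v\in\bigcup_{t\ge j}V_t$ contains at least two bits, then $\Pi\delta_v\in\{0,\delta_v\}$.*
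3. *For every $t$, $|\tilde p(c_0ye_t)|\le\|z_{c_0y}\|$.*

*Moreover, $\sum_{y\in X^{2j}}\|z_{c_0y}\|^2\le G^{2(\ell+j)}$.*

*Proof.* A row of $H_S$ with a nonzero entry in $V_t$ is of one of two kinds.

- It is $c_0y'$ with $y'\in X^t$. Such a row is supported on $V_t$. If $t\ge j$, it has a single nonzero entry, by regularity.
- It is one of $c_t,\ c'_t,\ c''_t,\ b_{t+1,x},\ b'_{t+1,x},\ b_{t,x}x,\ b'_{t,x}x$, or $c_{t-1}x$ with $t\ge2$. As there is no rare string, such a row is supported on $E_t\cup XE_{t+1}\subseteq V_t\cap\Sigma^{\le\ell+1}$.

So a component of $H_S$ that meets $V_t$ has all its columns in $V_t$. A column as in claim 2 is zero, or is the only column of its component. Both properties pass to the submatrix $H$, and claim 2 follows.

If $x$ is a bit and $xv$ is a suffix of a sample string, then $v$ lies in a layer. Also, $xv\in V_t$ implies $v\in V_{t+1}$. By (2) and induction, for nonempty $y'\in X^*$ the vector $z_{c_0y'}$ is supported on the layers $t\ge|y'|$. When $|y|\ge j$, each row in the support of $\lambda_{c_0y}$ is nonzero in $H$, and in $H_S$ it either has a single nonzero entry or is supported on $\Sigma^{\le\ell+1}$. In both cases it is supported in $V$. Lemma 1 now gives claim 1.

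Reading the first letter of $e_t$ moves the support into $\Gamma^{<\ell}$. A row of $H_S$ that meets $\Gamma^{<\ell}$ is some $\mathrm{in}(v)$ or contains a letter of $\Gamma\cup\{\#\}$, so it is supported on $\Gamma^{<\ell}$. The support therefore stays there, and (3) holds while the rest of $e_t$ is read. Since $\Pi T_x$ is a contraction, claim 3 follows.

Finally, for every $w$,

$$\sum_{x\in\Sigma}\|z_{wx}\|^2\le\|H_S^T\lambda_w\|^2\le\sigma_k^{-2}\|z_w\|^2.$$

When (3) holds, the factor $\sigma_k^{-2}$ can be replaced by $1$. We have $\|z_\epsilon\|\le1$, and (3) holds after the first $\ell+j$ letters of $c_0y$, or throughout if $V=\Sigma^*$. This proves the last bound. ∎

Call $y\in X^*$ *fresh* if $|y|\ge2j$ and its bits in positions $j+1,\dots,2j$ do not form a factor of a sample string.

**Lemma 5.** *For $2j<t\le n$,*

$$\sum_{y\in X^t\text{ fresh}}|\tilde p(c_0ye_t)|\le G^{\ell+j}\,2^{2j+1-t/2}.$$

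*Proof.* Write a fresh string as $y=y_1y_2$ with $|y_1|=j$. Let $v$ be as in Lemma 4(2). Repeated use of (3) shows that $z_{c_0y}(v)$ is either $0$ or $z_{c_0y_1}(y_2v)$. By freshness, the column $y_2v$ of $H_S$ is zero, so the latter value vanishes too. Hence $z_{c_0y}$ is supported on $E\cup XE$.

For a bit $x$, the vector $g=T_xz_{c_0y}$ is therefore supported on $E$, and $z_{c_0yx}=\Pi g$. Outside $E$, the vector $\Pi g$ agrees with $\frac12(2\Pi-I)g$, and $2\Pi-I$ is an isometry. No string of $E$ starts with a bit, so

$$\sum_{x'\in X}\|T_{x'}z_{c_0yx}\|^2\le\tfrac14\|T_xz_{c_0y}\|^2. \tag{5}$$

Let $a_t$ be the sum of $\|T_xz_{c_0y}\|^2$ over $x\in X$ and fresh $y\in X^t$. Lemma 4 gives $a_{2j}\le G^{2(\ell+j)}$, and (5) gives $a_{t+1}\le a_t/4$. Consequently

$$\sum_{y\in X^t\text{ fresh}}\|z_{c_0y}\|^2\le a_{t-1}\le G^{2(\ell+j)}4^{2j+1-t}.$$

Lemma 4(3) and the Cauchy–Schwarz inequality, over at most $2^t$ terms, finish the proof. ∎

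These lemmas give the first separation.

**Theorem 1.** *For every $n\ge2$ there are an integer $\ell=O(\log n)$ and a rational stochastic language $p$ over nine letters, of rank $d=O(n)$ and supported on strings of length $O(n)$, with the following properties.*

1. *For $U=V=\Sigma^{\le\ell}$, the block $H_p^{U,V}$ has rank $d$. If $N\ge Cn^4\log n$, then with probability $1-O(n^2/\sqrt N)$ the spectral algorithm on this block, at rank $d$, satisfies*
$$\|\tilde p-p\|_1\le Cn^2\sqrt{\log N/N}.$$
2. *For every $N$, with probability $1-O(n^{-2})$, the spectral algorithm with $V=\Sigma^*$ satisfies, for all $U$ and all ranks $k$,*
$$\|\tilde p-p\|_1\ge1-\frac{C\log(nN)}n.$$
3. *On the same event, for all $U$, all $V\supseteq\Sigma^{\le\ell+1}$ and all $k$,*
$$\|\tilde p-p\|_1\ge1-\frac{C\log(nN)\log(2/\sigma_k)}n.$$

*Proof.* Claim 1 follows from Lemmas 2 and 3. Claims 2 and 3 are trivial if $N>2^n$, so assume $N\le2^n$ and let the sample be regular. Put

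$$t_0=\lceil6j+2(\ell+j)\log_2G\rceil=O(\log(nN)\log(2G)).$$

Let $B$ be the set of main strings $c_0ye_{|y|}$ with $y$ fresh and $|y|\ge t_0$. Summing Lemma 5 over $t\ge t_0$ gives $\sum_{w\in B}|\tilde p(w)|\le7\cdot2^{-j}$. The sample has at most $nN$ factors in $X^j$, so

$$p(B)\ge\frac{n+1-t_0}{n+2}-nN2^{-j}.$$

Since $2^{-j}\le(nN)^{-2}$, we obtain $\|\tilde p-p\|_1\ge1-O(t_0/n)$. ∎

At its largest rank, the full-matrix algorithm returns $p_S$, and the support of $p$ has $O(2^n)$ strings. Its sample complexity on this target, with the best choice of rank, is therefore $2^{\Theta(n)}$.

Claim 3 shows that one extra letter of length already does harm. If singular values below $N^{-7}$ are discarded, then every block indexed by $\Sigma^{\le\ell'}$ with $\ell'>\ell$ needs $2^{\Omega(\sqrt n)}$ strings. This cutoff does not affect claim 1. Indeed, the invertible submatrix in Lemma 2 is a direct sum of matrices of order at most $7$, with entries in $N^{-1}\mathbb Z$ and norm at most $1$.

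### 3.2. Separation for the Prefix and Factor Hankel Matrices

Now let $\Sigma$ have one letter. We identify strings with their lengths and write $T$ for the shift. For a large integer $L$, the target is

$$q=\tfrac12\delta_0+\tfrac12g_L,\qquad g_L(j)=L^{-1}(1-1/L)^j.$$

It has rank $2$. Fix any $\eta\in[1-1/L,1]$, and put $D=I-\eta T$ and

$$f_0=p_S,\qquad f_s(j)=\sum_{i\ge0}(i+1)^{s-1}\eta^ip_S(j+i)\quad(s=1,2).$$

Then $Df_s=f_{s-1}$. The algorithm runs on $f=f_s$, with $s=1$ for prefixes and $s=2$ for factors, and it returns $\tilde p=D^s\tilde f$.

The vectors $\delta_0$ and $g_L$ are eigenvectors of $D$, with eigenvalues $1$ and $\kappa/L$, where $\kappa=L(1-\eta)+\eta\in[1,2]$. Therefore

$$\mathbb Ef_s=\tfrac12\delta_0+\tfrac12(L/\kappa)^sg_L. \tag{6}$$

**Lemma 6.** *Let $U=\{0,1\}$ and $k=2$. Let $V=\mathbb N$ if $s=1$, and $V=\{0,1\}$ if $s=2$. For $L\ge C$ and $0<\gamma\le1$, with probability at least $1-C/(N\gamma^2)$ the matrix $H$ has rank $2$ and $\|\tilde p-q\|_1\le\gamma$.*

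*Proof.* Suppose that $H$ has rank $2$. Conjugating (1) by $HR$ gives the initial vector $(1,0)$, the final vector $(f(0),f(1))$ and the transition matrix $H_xH^+$. Its first row is $(0,1)$. Its second row contains the least squares coefficients of $T^2f$ on $f$ and $Tf$, over $V$. Hence $\tilde f$ agrees with $f$ at $0$ and $1$, and

$$D^2\tilde f=A\,D\tilde f-(B/L)\tilde f,$$

where $(A,B)$ minimizes the norm of $D^2f-A\,Df+(B/L)f$ on $V$. For $s=1$ and $s=2$ respectively, $(A,B)$ solves

$$\begin{pmatrix}\|f_0\|^2&-\langle f_0,f_1\rangle/L\\ \langle f_0,f_1\rangle&-\|f_1\|^2/L\end{pmatrix}\binom AB=\binom{\langle Df_0,f_0\rangle}{\langle Df_0,f_1\rangle},\qquad
\begin{pmatrix}f_1(0)&-f_2(0)/L\\ f_1(1)&-f_2(1)/L\end{pmatrix}\binom AB=\binom{f_0(0)}{f_0(1)}.$$

Conversely, $H$ has rank $2$ whenever the relevant matrix is invertible.

Replace $p_S$ by $q$. By (6), all entries are then $O(1)$, the determinants are $-1/(32\kappa^2)+O(1/L)$ and $-1/(4\kappa^2)+O(1/L)$, and both systems have the solution $(1+\kappa/L,\kappa)$.

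Each empirical entry is an average, over sample points $\xi$ or over pairs $(\xi,\xi')$, of a function bounded by $C(1+\xi/L)$. Let $\zeta$ be the largest deviation of an entry of either system from its value at $q$. Then $\mathbb E\zeta^2=O(1/N)$. If $\zeta$ is below a small constant, the systems are invertible, with $A=1+\kappa/L+O(\zeta)$ and $B=\kappa+O(\zeta)$.

The roots of $\nu^2-A\nu+B/L$ are then $\nu_1=1+O(\zeta)$ and $\nu_2=(\kappa+O(\zeta))/L$. With $\rho_i=(1-\nu_i)/\eta$, we can write

$$\tilde p(j)=w_1\rho_1^j+w_2\rho_2^j/L,\qquad\rho_1=O(\zeta),\qquad\rho_2=1-(1+O(\zeta))/L.$$

The sequences $\tilde f$ and $f$ agree on $0,\dots,s$, because for $s=2$ the least squares fit is exact on $V$. This gives

$$w_1+w_2/L=f_0(0),\qquad w_1/\nu_1+w_2/(L\nu_2)=f_1(0).$$

So $w_i=\frac12+O(\zeta)$ and $\|\tilde p-q\|_1=O(\zeta)$. Markov's inequality for $\zeta^2$ concludes. ∎

From now on $U=V=\mathbb N$. The matrix $H$ is symmetric and has finitely many nonzero entries. It satisfies $DH=HD^T$ and $D^sH=H_S$. The next two lemmas show that a high truncation level loses the atom, while a low one overfits the geometric part.

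**Lemma 7.** *For every sample and every rank $k$, we have $|\tilde p(0)|\le260\,\sigma_k^{-1/s}$.*

*Proof.* Let $P_t$ be the projection onto the eigenvectors of $H$ whose eigenvalues have modulus at least $t$. Let $g$ lie in its range. Since $\|D^sH\|\le1$, we have $\|D^sg\|\le\|g\|/t$.

We use the inequality $\|Dg\|^2\le4\|g\|\|D^2g\|$ of Kallman and Rota (1970). It holds because $e^{-uD}$ is a contraction for $u\ge0$, so that Taylor's formula gives $u\|Dg\|\le2\|g\|+u^2\|D^2g\|/2$. For both values of $s$, we obtain

$$\|Dg\|\le2t^{-1/s}\|g\|,\qquad g(0)^2\le\|g\|^2-\|\eta Tg\|^2\le2\|g\|\|Dg\|\le4t^{-1/s}\|g\|^2. \tag{7}$$

In particular, $\|P_t\delta_0\|^2\le4t^{-1/s}$.

Let $\tau=\sigma_k$, and let $\Pi'$ be the projection onto $R'_1,\dots,R'_k$. Put $y=\Pi\delta_0$ and $y'=\Pi'\delta_0$. Both vectors lie in the range of $P_\tau$ and have squared norm at most $4\tau^{-1/s}$. We have $\Pi f=\Pi H\delta_0=Hy'$, so (3) gives $\tilde p(0)=\langle\delta_0,(\Pi D)^sHy'\rangle$. For $s=1$ this is $\langle y,H_Sy'\rangle$, and we are done. For $s=2$,

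$$\tilde p(0)=\langle y,H_Sy'\rangle-\sum_{i>k}\sigma_i\langle D^Ty,R_i\rangle\langle D^Ty',R'_i\rangle.$$

The sum has modulus at most $Q(D^Ty)\,Q(D^Ty')$, where $Q$ is the seminorm given by $Q(v)^2=\int_0^\tau\|P_tv\|^2dt$. We have $Q(v)\le\sqrt\tau\|v\|$ and $Q(\delta_0)^2\le8\sqrt\tau$.

Now $D^Ty=y(0)\delta_0+T^T(T-\eta I)y$, with $y(0)=\|y\|^2$. Also

$$\|Dy\|^2-\|(T-\eta I)y\|^2=(1-\eta^2)\,y(0)^2\ge0.$$

Together with (7), this yields

$$Q(D^Ty)\le4\tau^{-1/2}\sqrt8\,\tau^{1/4}+\sqrt\tau\cdot4\tau^{-3/4}\le16\tau^{-1/4}.$$

The same holds for $y'$. Hence $|\tilde p(0)|\le(4+256)\tau^{-1/2}$. ∎

The next proof starts with an energy estimate of the kind used to analyze balanced truncation; compare Kulesza, Jiang and Singh (2015a) and Balle et al. (2019).

**Lemma 8.** *Let $m$ be the largest sample point. For every rank $k$ and every integer $1\le h\le L$,*

$$\|\tilde p-q\|_1\ge p_S([3h,\infty))-\frac{3hN}{2L}-\sigma_k\sqrt{3N(m+1)}\,\Big(\frac3h\Big)^s.$$

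*Proof.* Let $v_j=T^jf-z_j$, a bounded sequence of vectors. Since $T^jf=H\delta_j$, identity (3) gives

$$v_0=(I-\Pi)H\delta_0,\qquad v_{j+1}=(I-\Pi)H\delta_{j+1}+\Pi Tv_j.$$

For complex $x$ with $|x|<1$, the vector $v=\sum_jx^jv_j$ therefore satisfies

$$v=(I-\Pi)H\sum_{j\le m}x^j\delta_j+x\,\Pi Tv.$$

The two terms are orthogonal, and the first has norm at most $K=\sigma_k\sqrt{m+1}$. Thus $\|v\|^2\le K^2+\|v\|^2-|v(0)|^2$. So the generating function $v(0)=\sum_j(f-\tilde f)(j)x^j$ is bounded by $K$ on the unit disc. By Parseval's identity,

$$|\langle f-\tilde f,\psi*\psi'\rangle|\le K\|\psi\|\|\psi'\| \tag{8}$$

for all finitely supported $\psi,\psi'$, where $*$ denotes convolution.

Let $Z$ be the union of the integer intervals $(\xi-3h,\xi]$ over the sample points $\xi\ge3h$. Let $\chi$ be the uniform distribution on $\{0,\dots,h-1\}$, and put $\phi=\mathbf 1_Z*\chi*\chi*\chi$. Then $0\le\phi\le1$, $\phi(0)=0$, $\|\phi\|_1=|Z|\le3hN$, and $\phi=1$ at every sample point $\xi\ge3h$. Hence

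$$\langle p_S-q,\phi\rangle\ge p_S([3h,\infty))-3hN/(2L).$$

The operator $D^T$ is convolution with $(1,-\eta)$, and $\|D^T\chi\|_1\le3/h$. So $\|(D^T)^s(\chi*\chi*\chi)\|\le(3/h)^sh^{-1/2}$. By (8),

$$|\langle p_S-\tilde p,\phi\rangle|=|\langle f-\tilde f,(D^T)^s\phi\rangle|\le K\sqrt{3N}\,(3/h)^s.$$

The lemma follows from $\|\tilde p-q\|_1\ge\langle\tilde p-q,\phi\rangle$. ∎

**Lemma 9.** *If $L,N\to\infty$ with $N=o(L^{2s})$, then $\sigma_2\to\infty$ in probability.*

*Proof.* Passing to subsequences, we may assume that $L(1-\eta)$ converges to some $c\in[0,1]$. Compress $H$ to the normalized indicators of $[0,L)$ and $[L,2L)$. The result is

$$L^s\begin{pmatrix}Y_0&Y_1\\Y_1&Y_2\end{pmatrix},\qquad Y_i=L^{-s-1}\sum_{0\le j,j'<L}f(iL+j+j').$$

Each $Y_i$ is the sample mean of a function of $\xi$ with values in $[0,1+\xi/L]$. The variable $\xi/L$ has uniformly bounded moments. It converges in law to a variable $\Xi$ that is $0$ with probability $1/2$ and standard exponential otherwise. By convergence of Riemann sums, the three functions converge jointly in law, with their moments, to

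$$\psi_i(\Xi)=\int_0^1\!\!\int_0^1\varphi(\Xi-i-u-u')\,du\,du',\qquad\varphi(u)=u^{s-1}e^{-cu}\mathbf 1_{u>0}.$$

Let $\bar\psi_i=\mathbb E\psi_i(\Xi)>0$. The geometric term of (6) contributes a matrix of rank one, so

$$\mathbb EY_0\,\mathbb EY_2-(\mathbb EY_1)^2=O(L^{-s-1})=o(N^{-1/2}).$$

By Lyapunov's central limit theorem and the delta method, $\sqrt N(Y_0Y_2-Y_1^2)$ converges to a centered Gaussian. Its variance is that of

$$\bar\psi_2\psi_0(\Xi)+\bar\psi_0\psi_2(\Xi)-2\bar\psi_1\psi_1(\Xi).$$

This variance is positive, because on $(0,1)$ the functions $\psi_1,\psi_2$ vanish and $\psi_0$ is continuous and not constant. Finally,

$$\sigma_2\ge L^s\,\frac{|Y_0Y_2-Y_1^2|}{Y_0+Y_1+Y_2}.$$

The denominator is bounded in probability, and $L^s/\sqrt N\to\infty$. ∎

We can now state the second separation.

**Theorem 2.** *Consider the target $q$, the prefix ($s=1$) or factor ($s=2$) statistic, and any $\eta\in[1-1/L,1]$.*

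1. *With the two-row block of Lemma 6, for $L\ge C$ and $0<\gamma\le1$, we have $\|\tilde p-q\|_1\le\gamma$ with probability at least $1-C/(N\gamma^2)$.*
2. *Let $L,N\to\infty$ with $N=o(L^{2s})$. With the full matrix and the true rank $k=2$, we have $\|\tilde p-q\|_1\ge\frac12-o(1)$ with probability $1-o(1)$.*
3. *Let $L,N\to\infty$ with $N\le L^a$, for a fixed $a<\frac{2s-1}{2s+1}$. With the full matrix, the same conclusion holds for all ranks simultaneously.*

*Proof.* Claim 1 is Lemma 6. Since $q(0)\ge1/2$, claim 2 follows from Lemmas 7 and 9.

For claim 3, Lemma 7 handles every rank with $\sigma_k\ge\log L$. For the other ranks, apply Lemma 8 with $h=\lfloor L/(N\log L)\rfloor$. With probability $1-o(1)$, we have $m\le2L\log L$ and $p_S([3h,\infty))=\frac12-o(1)$. The two subtracted terms are then $O(1/\log L)$ and

$$O\big(N^{s+1/2}L^{1/2-s}(\log L)^{s+3/2}\big).$$

Both tend to zero. ∎

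## 4. Implications for Learning

Neither theorem contradicts the concentration inequalities of Denis et al. The two examples show different limits on what can be deduced from them.

In Theorem 2, those inequalities predict the right scale. For $\eta=1-1/L$, their variance parameters $S^{(2)}_{\overline q_\eta}$ and $K_\eta S^{(2)}_{\widehat q_\eta}$ are of order $L^2$ and $L^4$. By (6), the second singular value of $\mathbb EH$ tends to $1/2$. Their bounds therefore guarantee an accurate singular space once $N\gg L^{2s}$. Claim 2 shows that the algorithm really fails when $N\ll L^{2s}$, so no sharper analysis can lower these exponents for this target. Keeping two rows removes the dependence on $L$ altogether.

In Theorem 1, the smallest nonzero singular value of $H_p$ is exponentially small. Indeed, for $t=\lfloor n/2\rfloor$ the series $m_t$ lies in the row space, has norm $O(1)$, and has coefficient $1/4$ on a column $00e_{t+2}$ of norm $2^{-\Omega(n)}$. The ratio of noise to smallest singular value thus gives no guarantee for any block at polynomial sample sizes. Yet one block learns efficiently and the full matrix does not. This ratio alone cannot tell which block should be used.

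## 5. Conclusion

Restricting a Hankel matrix can save data as well as computation. The saving is exponential in the rank for a family of targets with string statistics. It is unbounded for prefix and factor statistics, already on two states. In both cases, tuning the truncation rank does not close the gap.

Our lower bounds concern the output of algorithm (1), and do not cover variants that rescale the matrix or renormalize the result. The target of Theorem 1 is specially built, and we do not know whether the prefix or factor statistics admit an exponential gap. We also do not claim that the exponents $1/3$ and $3/5$ in Theorem 2 are optimal. A further question is whether a block can be selected efficiently from the sample so as to compete with the best one.
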